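# A Sharp Efficiency Bound for Minimum S-Divergence Estimation from Spacings

Claude

*Autonomous unpublished manuscript*

**Summary.** The asymptotic covariance of the minimum S-divergence estimator at the model does not involve the tuning parameter $\lambda$. In continuous models, however, only the density power divergences are ordinarily used without a bandwidth. We ask what the other members of the family cost when the bandwidth is replaced by a fixed number $k$ of consecutive spacings. For regular models and $A=1+\lambda(1-\alpha)\ne0$, we find the smallest asymptotic covariance among all smooth, nondegenerate, Fisher consistent estimating equations of this kind. It exceeds the $\lambda$-free covariance by a term with an explicit coefficient, which is the same in all models and, once the data are suitably ordered, in all dimensions. The coefficient vanishes only for the density power divergences, and is finite exactly when $\lambda(1-\alpha)<k/2$. In that range an explicit equation attains the bound. For $k\ge2$ and $A\neq1$ it strictly improves on the usual equation based on overlapping spacings, even for the Hellinger distance.

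## 1. Introduction

Ghosh et al. (2017) introduced the S-divergences, a family with two parameters $\alpha$ and $\lambda$. It contains the power divergences of Cressie and Read (1984) and the density power divergences (DPD) of Basu et al. (1998). They observed that $\lambda$ strongly affects robustness, and that it enters the second order influence function. It is absent from the first order influence function and from the asymptotic covariance at the model. The robustness obtained through $\lambda$ therefore appears to be free.

In continuous models the situation is less simple. The DPD is the member of the family whose objective function is linear in the data density; see Jana and Basu (2019) on such divergences. The other members are implemented through kernel smoothing (Beran, 1977; Ghosh and Basu, 2017). This requires a bandwidth, and in several dimensions it can introduce a troublesome bias (Tamura and Boos, 1986).

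Spacings offer another route, which goes back to Cheng and Amin (1983) and Ranneby (1984). For disparities, which include the case $\alpha=0$, Ghosh and Jammalamadaka (2001) derived the asymptotic variance of estimators based on single spacings and showed that the logarithmic criterion is the efficient one. Ekström (2008) surveys the use of higher order spacings, and Ekström et al. (2020) obtained full efficiency when their order grows with the sample size. Kuljus and Ranneby (2020) proved asymptotic normality of a multivariate version based on nearest neighbours. Each term in these criteria depends on the probability of a single random set. To our knowledge, the best use of $k$ spacings for a prescribed divergence has not been determined, even when $\alpha=0$.

We solve this problem for the S-divergences. The estimating function may depend on the position, the parameter and the $k$ individual spacings in any sufficiently regular way. The unavoidable excess variance turns out to be a series whose first term is the square of the coefficient in the second order influence function, divided by $4k$. For $k\ge2$ and $A\ne1$, the usual function of the sum of the $k$ spacings is not optimal. Our proofs use no smoothness of the densities in $x$, so they also apply to multivariate data ordered along a space-filling curve.

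Section 2 describes the S-divergences and our class of equations, and Section 3 develops the asymptotic theory of this class. The efficiency bound is proved in Section 4 and attained in Section 5. Section 6 treats the optimal estimator outside the model, and Section 7 concludes.

All densities are with respect to Lebesgue measure. The order $k$ is fixed as $n\to\infty$, and $C$ denotes a finite constant which may change from line to line but does not depend on $n$.

## 2. The S-Divergence Family and Estimation from Spacings

### 2.1. The S-Divergence and its Estimating Equation

For $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. We assume throughout that $A\neq0$. The S-divergence is

$$S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha},$$

interpreted as a limit when $B=0$. The DPD is the case $A=1$.

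Let $\{f_t:t\in\Theta\subseteq\mathbb R^p\}$ be a model on the real line, with distributions $F_t$ and scores $u_t=\nabla\log f_t$. Put $w_t=f_t^\alpha u_t$. The minimum S-divergence functional at $g$ solves

$$\int K(\delta)\,w_tf_t=0,\qquad \delta=\frac g{f_t}-1,\qquad K(\delta)=\frac{(1+\delta)^A-1}{A}.\tag{1}$$

Let $\theta$ be the true parameter, and write $f,u,w$ for $f_\theta,u_\theta,w_\theta$. With $X\sim f$, define

$$J=E[w(X)u(X)^T],\qquad M=E[w(X)w(X)^T],\qquad V=\operatorname{Var}w(X).$$

The $\lambda$-free covariance of Ghosh et al. (2017) is $J^{-1}VJ^{-1}$.

### 2.2. Spacings Equations of Order $k$

Close the line into a circle by identifying $\pm\infty$. An independent sample $X_1,\dots,X_n$ cuts it into consecutive arcs $I_1,\dots,I_n$, whose indices are read modulo $n$. Define the windows and their scaled spacings by

$$W_i=I_i\cup\dots\cup I_{i+k-1},\qquad Z_i(t)=\big(nF_t(I_i),\dots,nF_t(I_{i+k-1})\big).$$

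Write $\langle a\rangle_{i,t}=F_t(W_i)^{-1}\int_{W_i}af_t$, taken to be zero if $F_t(W_i)=0$.

**Definition 2.1.** A *spacings equation of order $k$* is an equation

$$\Psi_n(t)=\frac1n\sum_{i=1}^n\big\langle\psi_t(\cdot,Z_i(t))\big\rangle_{i,t}=0,\tag{2}$$

where $\psi_t(x,z)$ is a measurable function with values in $\mathbb R^p$.

Let $Y=(Y_1,\dots,Y_k)$ consist of independent standard exponential variables. We write $S=\sum Y_j$, and $s=\sum z_j$ for $z\in(0,\infty)^k$. If the data have density $g$, the vectors $Z_i(t)$ near $x$ behave like $\mu Y$, with $\mu=f_t(x)/g(x)$. We therefore define the population form of (2) to be

$$\int m_t\big(x,f_t(x)/g(x)\big)\,g(x)\,dx=0,\qquad m_t(x,\mu)=E\,\psi_t(x,\mu Y).\tag{3}$$

**Definition 2.2.** Equation (2) is *Fisher consistent* for the S-divergence if, for each $t$ near $\theta$, there is an $\epsilon>0$ such that (1) implies (3) for all densities $g=(1+\delta)f_t$ with $|\delta|\le\epsilon$.

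For example, suppose that $E\,h(\mu Y)=\mu^{1-A}$ for all $\mu>0$, and take $\psi_t=w_t(x)\{h(z)-s/k\}/A$. Then $m_t=w_t\,\mu K(1/\mu-1)$, and Fisher consistency holds. Almost every point lies in exactly $k$ windows, so (2) becomes

$$\frac1n\sum_{i=1}^n\langle w_t\rangle_{i,t}\,h(Z_i(t))=\int f_t^{1+\alpha}u_t.\tag{4}$$

For $A<k+1$ the obvious choice is

$$h^0(z)=\frac{\Gamma(k)}{\Gamma(k+1-A)}\,s^{1-A}.$$

Its normalization is familiar from nearest neighbour estimation of Rényi entropies (Leonenko et al., 2008). For $\alpha=0$ it gives the circular version of the usual power divergence estimator based on overlapping $k$-spacings.

### 2.3. Assumptions

The first two assumptions concern the model, and the last two the equation.

**(W1)** The densities have a common support, $\theta$ is interior to $\Theta$, $\log f_t(x)$ is twice continuously differentiable in $t$, and $J$ is nonsingular.

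**(W2)** For each $q<\infty$ there are a closed ball $\mathcal U$ about $\theta$ and a function $R$ with $E\,R(X)^q<\infty$ such that $f_t/f$, $f/f_t$, $f_t^\alpha$, $|u_t|$ and $|\nabla u_t|$ are all at most $R$ for $t\in\mathcal U$.

**(W3)** The function $\psi_t(x,z)$ is continuously differentiable in $(t,z)$. There are a number $\ell\geq 0$ and a positive function $H$ such that, for each $q$, the pair $(\mathcal U,R)$ in (W2) can be chosen to satisfy

$$|\psi_t|+|\nabla\psi_t|+\sum_jz_j|\partial_j\psi_t|\le R(x)^\ell H(z),\qquad t\in\mathcal U.$$

Here $\partial_j=\partial/\partial z_j$. The function $H$ satisfies $E[(1+S)H(Y)^2]<\infty$, and $H(z')\le\varrho^\ell H(z)$ whenever all ratios $z_j'/z_j$ lie in $[1/\varrho,\varrho]$.

**(W4)** With $m=m_\theta$, the matrix $D=E[(m-\partial_\mu m)(X,1)\,u(X)^T]$ is nonsingular.

Assumptions (W1) and (W2) hold, for instance, in the normal and Student location and scatter models. We shall see that $-D$ is the limiting slope of $\Psi_n$.

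**Remark 2.1 (Multivariate data).** Enumerate the unit cubes of $\mathbb R^d$, and within each cube interleave the binary digits of the coordinates. Outside null sets this gives a measurable bijection from $\mathbb R^d$ to $\mathbb R$ which preserves Lebesgue measure. It leaves unchanged the S-divergences, the matrices $J,M,V$, and all our assumptions, none of which involves continuity in $x$. Every result below therefore holds on $\mathbb R^d$, with spacings taken in the induced order.

## 3. Asymptotic Properties of Spacings Equations

Let $L_0=1$, $L_1(z)=1-z,\dots$ be the Laguerre polynomials. The products $L_\nu(z)=\prod_jL_{\nu_j}(z_j)$, for $\nu\in\{0,1,\dots\}^k$, form an orthonormal basis for the law of $Y$. Write $|\nu|=\sum\nu_j$, and expand a square integrable function as $\zeta(x,z)=\sum_\nu\zeta_\nu(x)L_\nu(z)$.

By the Laguerre generating function, the likelihood ratio of $\mu Y$ with respect to $Y$ is $\sum_\nu(1-\mu)^{|\nu|}L_\nu$. This series converges in $L^2$ for $0<\mu<2$. Hence

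$$E\,\zeta(x,\mu Y)=\sum_\nu\zeta_\nu(x)(1-\mu)^{|\nu|},\qquad0<\mu<2.\tag{5}$$

A *pattern* is a multi-index $\omega$ with $\omega_1\ge1$. Each $\nu\ne0$ reduces to a unique pattern when its leading zeros are moved to the end. Let $\zeta_{[\omega]}$ be the sum of the $\zeta_\nu$ over the at most $k$ indices which reduce to $\omega$. The number of patterns of degree $j$ is

$$N_j=\binom{j+k-2}{k-1}.$$

We write $\zeta_{[1]}$ for the sum belonging to the single pattern of degree one.

In the next lemma the sample and $X$ may have any density. The spacings $Z_i$ and the averages $\langle\cdot\rangle_i$ are computed under that density, $X$ is independent of $Y$, and $x_i$ is the left endpoint of $W_i$. Put

$$Q_n\zeta=\frac1n\sum_i\langle\zeta(\cdot,Z_i)\rangle_i,\qquad Q\zeta=E\,\zeta(X,Y),\qquad\|\zeta\|^2=E\big[(1+S)|\zeta(X,Y)|^2\big].$$

**Lemma 3.1.** *(a) If $\|\zeta\|<\infty$, then $\sqrt n(Q_n\zeta-Q\zeta)$ is asymptotically normal with mean zero and covariance*

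$$\Sigma(\zeta)=\operatorname{Var}\big\{\zeta_0(X)+\zeta_{[1]}(X)\big\}+\sum_{|\omega|\ge2}E\big[\zeta_{[\omega]}(X)\zeta_{[\omega]}(X)^T\big].\tag{6}$$

*(b) If $E|\zeta(X,Y)|<\infty$, then $n^{-1}\sum_i\zeta(x_i,Z_i)\to Q\zeta$ in $L^1$.*

**Proof:** By the Cramér–Wold device we may take $\zeta$ scalar. By the probability integral transform we may take the sample uniform on $\mathbb R/\mathbb Z$. Number the arcs starting from $U=X_1$. Their lengths are independent of $U$, and can be represented as $Y_i/(n\bar Y)$ with $Y_1,\dots,Y_n$ independent standard exponentials (Pyke, 1965). Given the lengths, each $x_i$ is uniform. Each $Z_i$ has density

$$p_n(z)=n^{-k}(n-1)\cdots(n-k)\,(1-s/n)_+^{\,n-1-k}.$$

For large $n$,

$$p_n(z)\le Ce^{-s},\qquad|p_n(z)e^s-1|\le C(1+s^2)/n.\tag{7}$$

The first bound follows from $1-s/n\le e^{-s/n}$. It also holds for the spacings of $n-1$ points, still scaled by $n$. The second follows from Taylor's formula when $s\le\sqrt n$, and from the first otherwise.

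*Step 1: a uniform bound.* By (7), $|EQ_n\zeta-Q\zeta|\le C\|\zeta\|/n$. Let $T=nQ_n\zeta$, and let $T^{(j)}$ be the corresponding sum without $X_j$, with the same scale factor $n$. The inequality of Efron and Stein (1981) gives $\operatorname{Var}T\le\sum_jE(T-T^{(j)})^2$.

Deleting $X_j$ destroys $k+1$ windows and creates $k$. Thus $(T-T^{(j)})^2$ is at most $2k+1$ times the sum of the squares of these terms. Each window of the full sample is destroyed for $k+1$ values of $j$. A window of the reduced sample is new exactly when it contains $X_j$, which has conditional probability $s/n$. Given the lengths, Jensen's inequality bounds the mean square of a term by $\int\zeta(x,z)^2dx$. By (7), $\operatorname{Var}T\le Cn\|\zeta\|^2$. Therefore

$$nE(Q_n\zeta-Q\zeta)^2\le C\|\zeta\|^2.\tag{8}$$

Also $\Sigma(\zeta)^{1/2}$ is a seminorm bounded by $\sqrt{k+1}\,\|\zeta\|$. It thus suffices to prove (a) on a dense set. We use finite sums of terms $a(x)L_\nu(z)$ with $a$ a step function. These are dense because the weight $(1+s)e^{-s}$ has an exponential moment.

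*Step 2: the dense set.* The identity $Q_n(a\,s/k)=\int a=Q(a\,s/k)$ is exact. We may therefore replace $\zeta_0$ by $\zeta_0(1-s/k)=\zeta_0k^{-1}\sum_jL_1(z_j)$, which leaves (6) unchanged. So assume that $\zeta_0=0$.

Consider one term $aL_\nu$, and put $a_i=a(U+i/n)$. Let $\eta_i$ and $\eta_i'$ be the values of $L_\nu$ and $\sum_jz_j\partial_jL_\nu$ at $(Y_i,\dots,Y_{i+k-1})$. By (5), $E\eta_i=0$ and $E\eta_i'=-1_{\{|\nu|=1\}}$. Since $L_\nu$ is a polynomial and $\bar Y-1=O_P(n^{-1/2})$,

$$\sum_i\langle a\rangle_iL_\nu(Z_i)=\sum_i\langle a\rangle_i\eta_i-(\bar Y-1)\sum_i\langle a\rangle_i\eta_i'+O_P(1).$$

With probability tending to one, every $W_i$ lies within $n^{-1/3}$ of $U+i/n$. Then $\langle a\rangle_i=a_i$, except on one run of $O(n^{2/3})$ indices for each jump of $a$. These runs are determined by $U$, and both sequences are monotone along each run.

Summation by parts and Kolmogorov's inequality, applied to each residue class modulo $k$, give $\sum(\langle a\rangle_i-a_i)\eta_i=O_P(n^{1/3})$. The corresponding sum for $\eta_i'$ is $O_P(n^{2/3})$. Using the law of large numbers and $n(\bar Y-1)=-\sum L_1(Y_i)$, we obtain

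$$\sum_i\langle a\rangle_iL_\nu(Z_i)=\sum_i\Big(a_i-1_{\{|\nu|=1\}}\int a\Big)\eta_i+o_P(\sqrt n).$$

A shift of the index replaces $\nu$ by its pattern and changes only boundedly many coefficients.

After the last $k$ terms are dropped, the variables $L_\omega(Y_i,\dots,Y_{i+k-1})$ are orthonormal over all pairs $(\omega,i)$. Conditionally on $U$, we are left with a sum of centred $(k-1)$-dependent variables with bounded third absolute moments. Its variance divided by $n$ tends to (6), whatever the value of $U$. Such sums are asymptotically normal (Berk, 1973), and (a) follows.

*Step 3: the law of large numbers.* By (7), the average in (b) has $L^1$ norm at most $CE|\zeta(X,Y)|$. It is therefore enough to consider continuous $\zeta$ with compact support. For these the average differs from $Q_n\zeta$ by $o(1)$, and (8) applies. ∎

**Lemma 3.2.** *Let the data have density $f$. Suppose that (W1)–(W4) hold and that (2) is Fisher consistent. Then (2) has a consistent sequence of roots, and every such sequence satisfies*

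$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N_p\big(0,\;D^{-1}\Sigma(\psi_\theta)D^{-T}\big).$$

**Proof:** We first show that, for every sequence $\epsilon_n\to0$,

$$\sup_{|t-\theta|\le\epsilon_n}|\nabla\Psi_n(t)+D|\xrightarrow{P}0.\tag{9}$$

Number the arcs from $X_1$, so that all summands of (2) have the same law. The gradient of the first is

$$\langle\nabla\psi_t\rangle+\sum_{j=1}^k\langle z_j\partial_j\psi_t\rangle\,\bar u_j^T+\langle\psi_tu_t^T\rangle-\langle\psi_t\rangle\langle u_t\rangle^T.\tag{10}$$

Here $\langle\cdot\rangle=\langle\cdot\rangle_{1,t}$, $z=Z_1(t)$, and $\bar u_j$ is the $F_t$-average of $u_t$ on $I_j$.

Take $q=2(\ell+2)(\ell+4)$ in (W3), and let $\varrho$ be the largest of the $F_\theta$-averages of $R^{\ell+2}$ on $I_1,\dots,I_k$. Jensen's inequality gives $F_t(I_j)/F_\theta(I_j)\in[1/\varrho,\varrho]$. Hence (10) is bounded on $\mathcal U$ by $C\varrho^{\ell+4}H(Z_1(\theta))$. Conditionally on the spacings, $\varrho^{2(\ell+4)}$ has mean at most $kE\,R(X)^q$. By (7), this envelope is bounded in $L^2$.

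Next, restrict $Z_1(\theta)$ to a compact subset of $(0,\infty)^k$, at the cost of an arbitrarily small probability. Let $\mathcal K$ be a compact neighbourhood of that subset. Each average in (10) is a ratio of $F_\theta$-averages, and the functions being averaged are integrable functions of $x$ with values in the continuous functions on $\mathcal U\times\mathcal K$.

On the uniform scale, translation is continuous in $L^1$ for such functions. Their averages therefore differ from their values at $x_1$ by $o_P(1)$, uniformly in $(t,z)$. Since $f_t/f\to1$ as $t\to\theta$, expression (10) equals $\chi(x_1,Z_1(\theta))+o_P(1)$ uniformly in $|t-\theta|\le\epsilon_n$, where

$$\chi=\nabla\psi_\theta+\sum_jz_j\,\partial_j\psi_\theta\;u^T.$$

By uniform integrability the error tends to zero in $L^1$. Lemma 3.1(b) now shows that the uniform limit of $\nabla\Psi_n$ is

$$Q\chi=E\,\nabla\psi_\theta(X,Y)+E[\partial_\mu m(X,1)u(X)^T].$$

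Fisher consistency with $g=f_t$ gives $\int m_t(x,1)f_t=0$. Differentiation, which is justified by (W2) and (W3), yields $E\,\nabla\psi_\theta=-E[m(X,1)u(X)^T]$. Thus $Q\chi=-D$, proving (9).

By Lemma 3.1(a), $\sqrt n\,\Psi_n(\theta)$ tends to $N_p(0,\Sigma(\psi_\theta))$. By (9), with probability tending to one the map $t\mapsto t+D^{-1}\Psi_n(t)$ is a contraction of the ball of radius $n^{-1/4}$ about $\theta$. This gives a consistent root. For any consistent root, (9) gives $\sqrt n(\hat\theta_n-\theta)=D^{-1}\sqrt n\,\Psi_n(\theta)+o_P(1)$. ∎

## 4. The Efficiency Bound

Definition 2.2 only concerns solutions of the population equation. We first show that it nearly determines the equation itself.

**Lemma 4.1.** *Suppose that (W1)–(W3) hold and that (2) is Fisher consistent. Then there are a matrix $\Lambda$ and a vector $b$ such that, for almost all $x$ in the support and all $\mu$ near one,*

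$$m(x,\mu)=\Lambda w(x)\,\mu K(1/\mu-1)+b(1-\mu)+\mu\,m(x,1).\tag{11}$$

*Moreover $D=\Lambda J$.*

**Proof:** Put $r(x,\delta)=(1+\delta)\,m(x,1/(1+\delta))-m(x,1)$. Take $\epsilon<1/3$ as in Definition 2.2. Let $\mathcal C\subset\mathbb R^{1+p}\times\mathbb R^p$ be the set of vectors

$$E\big(\delta(X),\;w(X)K(\delta(X)),\;r(X,\delta(X))\big),$$

where $\delta$ ranges over measurable functions with $|\delta|\le\epsilon$. The expectations exist by (5).

Two such functions can be pasted together along any measurable set. By Lyapunov's theorem, the range of a nonatomic finite dimensional vector measure is convex. Hence $\mathcal C$ is convex. It contains the origin, and by Fisher consistency the origin is its only point whose first $1+p$ coordinates vanish.

The projection of $\mathcal C$ on $\mathbb R^{1+p}$ has the origin as an interior point. Otherwise some $(a_0,a)\ne0$ would satisfy $E[a_0\delta+a^TwK(\delta)]\ge0$ for every admissible $\delta$. Taking small positive and negative multiples of indicators gives $a_0+a^Tw=0$ almost surely, so $a^Tu=-a_0f^{-\alpha}$. As $Eu(X)=0$, this forces $a_0=0$, and then $a=0$ by (W1).

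A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). The origin is therefore in the relative interior of $\mathcal C$. It follows that the linear span of $\mathcal C$ meets $\{0\}\times\mathbb R^p$ only at the origin. The span is thus the graph of a linear map $(y_0,y)\mapsto by_0+\Lambda y$.

Taking $\delta$ to be $\delta_0$ times an arbitrary indicator gives

$$r(x,\delta_0)=b\delta_0+\Lambda w(x)K(\delta_0)$$

almost surely. By continuity this holds simultaneously for all $|\delta_0|\le\epsilon$. Multiplication by $\mu=1/(1+\delta_0)$ gives (11). Finally $(m-\partial_\mu m)(x,1)=\Lambda w(x)+b$, so $D=\Lambda J$. ∎

Now expand

$$\mu K(1/\mu-1)=\frac{\mu^{1-A}-\mu}{A}=\sum_{j\ge1}\kappa_j(1-\mu)^j.$$

Here $\kappa_1=1$, and $\kappa_j=(A-1)A(A+1)\cdots(A+j-2)/(A\,j!)$ for $j\ge2$. Define

$$c_k(A)=\sum_{j\ge2}\kappa_j^2\Big/\binom{j+k-2}{k-1}.\tag{12}$$

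Unless the series terminates, $|\kappa_j|$ is of exact order $j^{A-2}$. It can terminate only when $A\le1$. Thus $c_k(A)$ is finite if and only if $A<1+k/2$. Since $\kappa_2=(A-1)/2$, it vanishes if and only if $A=1$.

**Theorem 4.2.** *Assume (W1) and (W2), and let the data have density $f$.*

*(a) For every Fisher consistent spacings equation of order $k$ satisfying (W3) and (W4), the asymptotic covariance of its consistent roots is at least*

$$J^{-1}\{V+c_k(A)M\}J^{-1}\tag{13}$$

*in the positive semidefinite order.*

*(b) If $\lambda(1-\alpha)\ge k/2$, no such equation exists.*

**Proof:** Write $\psi=\psi_\theta$. Comparing powers of $1-\mu$ in (5) and (11) gives

$$\psi_0+\psi_{[1]}=\Lambda w+b,\qquad\sum_{|\omega|=j}\psi_{[\omega]}=\kappa_j\Lambda w\quad(j\ge2).$$

For any vector $a$, the Cauchy–Schwarz inequality yields

$$\sum_{|\omega|=j}(a^T\psi_{[\omega]})^2\ge\frac{\kappa_j^2}{N_j}(a^T\Lambda w)^2.\tag{14}$$

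Substitution in (6) gives

$$a^T\Sigma(\psi)a\ge a^T\Lambda V\Lambda^Ta+c_k(A)\,a^T\Lambda M\Lambda^Ta.$$

The matrix $\Lambda=DJ^{-1}$ is nonsingular, and $M$ is positive definite. The left side is finite, so $c_k(A)<\infty$, which proves (b). Part (a) follows from Lemma 3.2, since $D^{-1}\Lambda=J^{-1}$. ∎

**Remark 4.1.** The first term of (12) is $K''(0)^2/(4k)$. The quantity $K''(0)=A-1$ is the coefficient through which $\lambda$ enters the second order influence function of Ghosh et al. (2017). For $\alpha=0$ it is the estimation curvature of Lindsay (1994). With a fixed number of spacings, second order robustness thus has a first order cost.

**Remark 4.2.** The series (12) is in the spirit of the bounds of Bhattacharyya (1946). The reduction of multi-indices to patterns is an explicit form of the martingale and coboundary decomposition of Gordin (1969).

## 5. The Optimal Estimating Equation

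### 5.1. Attainment of the Bound

Let $A<1+k/2$. For $k=1$ put $h^*=h^0$. For $k\ge2$ we have $A<k$. Let $\Pi_r$ and $\pi_r$ be the distribution function and density of the gamma law with shape $r$ and unit scale, and define

$$\varphi(s)=\frac{\Pi_{k-A}(s)-\Pi_k(s)}{\pi_k(s)},\qquad h^*(z)=\varphi(s)+\int_{s-z_1}^{s}\{1-\varphi(v)\}\,dv.\tag{15}$$

**Theorem 5.1.** *Assume (W1) and (W2), and let $\lambda(1-\alpha)<k/2$. Equation (4) with $h=h^*$ is Fisher consistent and satisfies (W3) and (W4). At the model its consistent roots have asymptotic covariance (13).*

**Proof:** Put $\beta=\max(A-1,0)$, so that $2\beta<k$. For every $k$, the equation with $h^0$ satisfies (W3) with $H=C(1+s^C+s^{-\beta})$, and it has $D=J$. When $k=1$ there is one pattern of each degree, so (14) is an equality. We may therefore assume $k\ge2$.

*Regularity.* From (15), $|\varphi(s)|\le C(s^{1-A}+s)$ for $s\le1$. Writing the numerator in terms of upper tails gives

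$$\varphi(s)=s^{1-k}\int_0^\infty e^{-v}\Big\{(s+v)^{k-1}-\frac{\Gamma(k)}{\Gamma(k-A)}(s+v)^{k-1-A}\Big\}dv=1+O(s^{-1}+s^{-A})\tag{16}$$

for $s\ge1$. Also

$$\varphi'(s)=\frac{\Gamma(k)}{\Gamma(k-A)}s^{-A}-1+\Big(1-\frac{k-1}s\Big)\varphi(s).$$

Hence $|\varphi|+s|\varphi'|\le C(s^{-\beta}+s^C)$. With $s'=s-z_1$, we have

$$\partial_1h^*=\varphi'(s)+1-\varphi(s),\qquad\partial_jh^*=\varphi'(s)-\varphi(s)+\varphi(s')\quad(j\ge2).$$

As $z_j\le s'$ for $j\ge2$, the bound in (W3) holds with

$$H=C\big(1+s^C+s^{-\beta}+s'^{-\beta'}\big),\qquad\beta'=\max(\beta-1,0)+\tfrac14.$$

This function has the required scaling property. It has the required moment because $2\beta<k$ and $2\beta'<k-1$.

*Fisher consistency.* For $\tau=1/\mu\neq1$, integration by parts gives

$$E\,\varphi(\mu S)=\tau^k\int_0^\infty e^{-(\tau-1)s}\{\Pi_{k-A}(s)-\Pi_k(s)\}\,ds=\frac{\tau^A-1}{\tau-1}=\frac{\mu^{1-A}-\mu}{1-\mu}.\tag{17}$$

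By Fubini's theorem in $Y_1$, the integral of $\varphi$ from $\mu(S-Y_1)$ to $\mu S$ has mean $\mu E\varphi(\mu S)$. Thus

$$E\,h^*(\mu Y)=\mu+(1-\mu)E\,\varphi(\mu S)=\mu^{1-A}$$

for all $\mu>0$. The equation is therefore Fisher consistent, with $\Lambda=I$ and $D=J$.

*Optimality.* The sum $S$ is complete and sufficient for the scale of an exponential sample. By (5), $E[L_\nu(Y)\mid S]$ therefore depends on $\nu$ only through $|\nu|$. The same is then true of the Laguerre coefficients of any square integrable function of $s$. There are $N_{j+1}$ multi-indices of degree $j$, so (5) and (17) show that $\varphi(s)$ has coefficients $A\kappa_{|\nu|+1}/N_{|\nu|+1}$.

We use the identity

$$\int_v^\infty e^{-z}L_j(z)\,dz=e^{-v}\{L_j(v)-L_{j-1}(v)\},\qquad L_{-1}=0.$$

Together with Fubini's theorem, it shows that the map $a(z)\mapsto a(z)-\int_0^za$ shifts Laguerre coefficients up by one place. Apply this map in the variable $z_1$. The function

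$$h^*-z_1=\varphi(s)-\int_{s'}^s\varphi$$

then has coefficient $A\kappa_{|\nu|}/N_{|\nu|}$ if $\nu$ is a pattern, and zero otherwise.

The function $z_1-s/k$ has mean zero, and all its pattern sums vanish. Consequently $\psi=w(h^*-s/k)/A$ satisfies $\psi_{[\omega]}=\kappa_{|\omega|}w/N_{|\omega|}$ for every pattern. Equality holds in (14) for every $j$. ∎

**Remark 5.1.** Let $k\geq 2$. By (17), $\varphi/A$, evaluated at the sum of $k$ exponential observations with rate $1+\delta$, is an unbiased estimator of $K(\delta)/\delta$. The coefficients found above give $c_k(A)=\operatorname{Var}\{\varphi(S)/A\}$. Thus $c_k(A)$ is the variance, at $\delta=0$, of the best unbiased estimator of $K(\delta)/\delta$.

### 5.2. Comparison with Overlapping Spacings

**Corollary 5.2.** *Under the conditions of Theorem 5.1, the consistent roots of (4) with $h=h^0$ have asymptotic covariance $J^{-1}\{V+c_k^0(A)M\}J^{-1}$, where*

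$$c_k^0(A)-c_k(A)\ge\frac{(A-1)^2(k-1)}{12k(k+1)}.$$

*For fixed $A$, as $k\to\infty$,*

$$c_k(A)=\frac{(A-1)^2}{4k}+O(k^{-2}),\qquad c_k^0(A)=\frac{(A-1)^2}{3k}+O(k^{-2}).$$

**Proof:** By the completeness argument above, every coefficient of $h^0/A$ of degree $j\ge2$ equals $\kappa_j/N_{j+1}$. Let $n_\omega$ be the number of multi-indices which reduce to $\omega$. Then (6) gives the stated covariance with

$$c_k^0(A)=\sum_{j\ge2}\kappa_j^2N_{j+1}^{-2}\sum_{|\omega|=j}n_\omega^2.$$

By (14), each term is at least the corresponding term of (12). For $j=2$ the numbers $n_\omega$ are $1,\dots,k$. The coefficient of $\kappa_2^2$ is therefore $2(2k+1)/\{3k(k+1)\}$, against $1/k$ in (12). This gives the inequality.

As $n_\omega\le k$, the $j$th term is at most

$$\frac{k\kappa_j^2}{N_{j+1}}=\frac{\kappa_j^2\,j!}{(k+1)\cdots(k+j-1)}.$$

For $j\ge3$, the product of this bound with $(k+1)(k+2)$ is nonincreasing in $k$. It is summable in $j$ once $k$ is large. The terms with $j\geq3$ thus contribute $O(k^{-2})$ to both series. ∎

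**Example 5.1 (Power divergences).** For $\alpha=0$, the matrices $J$, $M$ and $V$ all equal the Fisher information. The best efficiency is then $1/(1+c_k)$. Gauss's hypergeometric sum gives

$$c_1(A)=\frac1{A^2}\Big\{\frac{\Gamma(3-2A)}{\Gamma(2-A)^2}-1-(A-1)^2\Big\},$$

which recovers the variance of the single spacing estimators of Ghosh and Jammalamadaka (2001). For the Hellinger distance $c_1=16/\pi-5$.

For Neyman's chi-square, $\varphi(s)=-s/k$ and $c_k=1/k$. For Pearson's chi-square, $\varphi(s)=1+(k-1)/s$ and $c_k=1/\{4(k-2)\}$, so three spacings are needed. Table 1 lists some values. By Remark 2.1 they apply in every dimension.

*Table 1. The greatest asymptotic efficiency for $\alpha=0$. A dash means that no equation satisfies the conditions of Theorem 4.2.*

| Divergence | $k=1$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| Neyman, $\lambda=-2$ | 0.500 | 0.667 | 0.750 | 0.833 |
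| Hellinger, $\lambda=-1/2$ | 0.915 | 0.962 | 0.976 | 0.986 |
| Likelihood, $\lambda=0$ | 1 | 1 | 1 | 1 |
| Pearson, $\lambda=1$ | – | – | 0.800 | 0.923 |

**Example 5.2 (Normal mean).** In the model $N_d(\theta,I)$ we have $V=M$, and (13) equals

$$\{1+c_k(A)\}\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{(d+2)/2}I.$$

The second factor is the usual cost of $\alpha$, and grows exponentially with $d$ when $\alpha>0$. The first factor, the cost of $\lambda$, does not depend on $d$.

## 6. The Optimal Estimator outside the Model

We now take $0<A<1$, that is, $\alpha<1$ and $-1/(1-\alpha)<\lambda<0$. We give a rule for choosing the root, and show that the resulting estimator converges to the minimum S-divergence functional and resists contamination. Let the data have density $g$, and put

$$S_g(t)=\frac1A\int f_t^{1+\alpha}-\frac{1+\alpha}{AB}\int f_t^Bg^A.$$

This is the S-divergence without its constant term. We make the following assumptions.

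**(W5)** The set $\Theta$ is compact, the model has a common support, and $f_t(x)$ and $u_t(x)$ are continuous in $t$. The function $\varpi=\sup_tf_t(1+f_t^\alpha+|w_t|)^{1/(1-A)}$, taken to be zero off the support, is integrable.

**(W6)** The function $S_g$ has a unique minimiser $\theta^g$. This point is interior to $\Theta$, and $S_g$ has a nonsingular second derivative there.

For $v_t$ equal to $f_t^\alpha$ or $w_t$, put

$$T_n(v,t)=\frac1n\sum_i\langle v_t\rangle_{i,t}\,h^*(Z_i(t)).$$

Let $\tilde\theta_n$ minimise the function obtained from $S_g$ by substituting $T_n(f^\alpha,t)$ for $\int f_t^Bg^A$. Let $\hat\theta_n$ be a root of (4), with $h=h^*$, nearest to $\tilde\theta_n$. If there is no root, set $\hat\theta_n=\tilde\theta_n$.

**Lemma 6.1.** *Let $0<A<1$ and assume (W5).*

*(a) Replacing any $r$ observations by arbitrary values changes $T_n(v,t)$ by at most $C(r/n)^A$, uniformly in $t$ and in the sample.*

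*(b) For every density $g$, $\;\sup_t\big|T_n(v,t)-\int v_tf_t^{1-A}g^A\big|\to0$ in probability.*

**Proof:** For $k\ge2$, the bounds in the proof of Theorem 5.1 give $|\varphi(s)|\le Cs^{1-A}$ and $|1-\varphi(s)|\le Cs^{-A}$. Hence, for every $k$, the function $h^*$ is continuous on $[0,\infty)^k$ and $|h^*|\le Cs^{1-A}$. By Jensen's inequality,

$$\sup_t\big|\langle v_t\rangle_{i,t}h^*(Z_i(t))\big|\le C\Big(n\int_{W_i}\varpi\Big)^{1-A},\qquad\text{and}\qquad\sum_i\int_{W_i}\varpi=k\int\varpi.\tag{18}$$

A replacement of $r$ observations removes at most $2(k+1)r$ windows and creates the same number. Hölder's inequality and (18) give (a).

For (b), consider the window starting at $X_1$, and let $Z^g$ be its scaled spacings under $g$. Almost surely $g(X_1)>0$, and $X_1$ is a Lebesgue point of $g$ and $\varpi$. It is also a Lebesgue point of $f_t$ and $v_tf_t$, regarded as integrable functions of $x$ with values in the continuous functions on $\Theta$.

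When $Z^g$ stays in a compact subset of $(0,\infty)^k$, the $k$ arcs have lengths of exact order $1/n$ and lie within $O(1/n)$ of $X_1$. The summand therefore equals $\zeta_t(X_1,Z^g)+o_P(1)$ uniformly in $t$, where

$$\zeta_t(x,z)=v_t(x)\,h^*\big(zf_t(x)/g(x)\big).$$

If $X_1$ is outside the support of the model, the same conclusion follows from (18), with $\zeta_t=0$.

By (18) and exchangeability, the supremum of the summand is bounded in $L^{1/(1-A)}$. So is $\sup_t|\zeta_t(X_1,Z^g)|$, because $|\zeta_t|\le C(s\varpi/g)^{1-A}$. The error thus tends to zero in $L^1$.

It remains to apply Lemma 3.1(b) under $g$. The function $\zeta_t$ is continuous in $t$ and has an integrable envelope, so finite bracketing makes the convergence uniform. The limit is $Q\zeta_t=\int v_t(f_t/g)^{1-A}g$. ∎

**Theorem 6.2.** *Let $0<A<1$ and assume (W5) and (W6). For every $\eta>0$ there is an $\epsilon>0$ with the following property. With probability tending to one, $\hat\theta_n$ is a root of (4) and $|\hat\theta_n-\theta^g|\le\eta$, simultaneously for all samples obtained by replacing at most $\epsilon n$ observations.*

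*If, in addition, $g=f_\theta$ and (W1) and (W2) hold, then $\hat\theta_n$ computed from the original sample attains the bound (13).*

**Proof:** The left side of (1), read as $A^{-1}\int(f_t^{1-A}g^A-f_t)w_t$, equals $-\nabla S_g/(1+\alpha)$. The differentiation is justified by (W5). By (W6), this function vanishes at $\theta^g$ and has a nonsingular derivative there. Brouwer's theorem shows that every continuous function sufficiently close to it in the supremum norm has a zero within $\eta/3$ of $\theta^g$.

By compactness and uniqueness, every function sufficiently close to $S_g$ has all its minimisers within $\eta/3$ of $\theta^g$. Lemma 6.1 provides both approximations, simultaneously for all replacements, when $\epsilon$ is small. The root nearest to $\tilde\theta_n$ is then within $2\eta/3$ of $\tilde\theta_n$, and hence within $\eta$ of $\theta^g$.

When $g=f_\theta$ we have $\theta^g=\theta$. Thus $\hat\theta_n$ is a consistent sequence of roots, and Theorem 5.1 applies. ∎

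## 7. Concluding Remarks

In a regular continuous model, every S-divergence with $A\ne0$ can be implemented without a bandwidth, provided that more than $2\lambda(1-\alpha)$ consecutive spacings are used. The asymptotic covariance then depends on $\lambda$, and its smallest value in our class is (13). The density power divergences are the only members which lose nothing. For moderate negative $\lambda$ the loss is small: two spacings give a Hellinger estimator with 96% efficiency.

The lower bound concerns equations of the form (2) with fixed $k$. It does not cover procedures whose neighbourhoods contain a growing number of observations, or those based on Euclidean nearest neighbours. The limiting constants do not depend on the dimension, but the sample size needed to approach them may do so. Outside the model we have proved consistency and stability for $0<A<1$, and have not derived a limiting distribution.
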